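\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\mi}{\mathsf{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\begin{document}

\title{Minimum Read Latency for Secure Distributed Computing on Tall Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Master secret-shares an $m\times\ell$ matrix $A$ over a finite field among $n$ workers and later asks for products $A\x$. Any $k$ shares determine $A$, any $z$ reveal nothing, and the shares have minimum size. With Staircase codes, each of $d$ responsive workers processes a fraction $(k-z)/(d-z)$ of its share. We ask how far the resulting delay can be reduced when a worker is charged for the symbols it reads and arithmetic is free. For sufficiently tall matrices, we construct a code that lowers the fraction to $(k-z)/(k-z+\ell(d-k))$ for all $d$ at once. Thus every worker beyond the $k^{\text{th}}$ counts $\ell$ times, and the mean waiting time drops by a factor of order $\ell$. We prove a lower bound for uniformly random $\x$ that covers nonlinear codes and adaptive reading. For fixed $n,k,z$ and $\ell\to\infty$, the two results determine the minimum mean waiting time on tall matrices, including its leading constant. A second code shows that over a fixed field the gain is unbounded whenever $m$ and $\ell$ both grow, while the Master decodes in $O(m)$ operations.
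\end{abstract}

\section{Introduction}

We study the secure computing problem of Bitar, Parag and El Rouayheb \cite{BPR17}. A Master owns a confidential $m\times\ell$ matrix $A$, typically with $m\gg\ell$, and runs an iterative algorithm that needs $A\x$ for one vector $\x$ after another. It stores secret shares of $A$ at $n$ untrusted workers, whose speeds are not known in advance. The goal is to keep the Master's wait for each product short.

The solution in \cite{BPR17} uses Staircase codes \cite{BR18}, which let every worker do less when more workers respond.

\begin{example}\label{ex:old}
Take $n=3$ workers. Any two must be able to recover $A$, and no single worker may learn anything. With Shamir's scheme \cite{S79}, the Master waits until two workers have processed their whole shares. With a Staircase code, it may also stop once all three have processed one half.
\end{example}

One half is the least possible for recovering $A$ \cite{HLKB16}. However, the Master wants only $A\x$, and a worker may use $\x$ to decide what to read. The next example exploits this without enlarging the shares.

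\begin{example}\label{ex:new}
Keep the setting of Example~\ref{ex:old} and let $\F=GF(5)$. Suppose that $A$ has one row $A_\omega$ for every function $\omega:\F^\ell\to\{0,1,\dots,\ell\}$. Write $\omega[\y\to j]$ for $\omega$ with its value at $\y$ changed to $j$. For row $\omega$ and column $j$, worker $i\in\{1,2,3\}$ stores
\[
R_{\omega,j}+i\,A_{\omega,j}+i^2P_{\omega,j},\qquad
P_{\omega,j}=\!\!\sum_{\y:\,\omega(\y)=0}\!\!A_{\omega[\y\to j]}\,\y .
\]
The $R_{\omega,j}$ are independent uniform keys, so each share is independent of $A$. Two workers recover $A$ by induction on the number of zeros of $\omega$, since $P_{\omega,j}$ involves only rows whose indices have fewer zeros.

Given $\x$, each worker reads only the rows with $\omega(\x)=0$. These form a fraction $1/(\ell+1)$ of its share. From three responses the Master interpolates $A_{\omega,j}$ and $P_{\omega,j}$ in all these rows. In such a $P_{\omega,j}$, every term with $\y\ne\x$ involves a row whose index still vanishes at $\x$. The Master subtracts these terms and is left with $A_{\omega[\x\to j]}\x$. As $\omega$ and $j$ vary, it obtains the product of $\x$ with every unread row.
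\end{example}

We extend this example to all parameters and to workers of unequal speeds, and show that the resulting delay is asymptotically optimal. Throughout, the cost is the number of symbols read, as in the cell-probe model \cite{Y81}. Our codes use more arithmetic than Staircase codes.

{\em Related work:}
The delay of Staircase codes is analyzed in \cite{BPR17}, and for colluding workers in \cite{BPR20}, where finding codes of minimum delay is stated as an open problem. The adaptive scheme PRAC \cite{PRAC} also uses unequal amounts of work from different workers, and runs at approximately the total speed of all but the $z$ fastest. In these schemes the rows that get processed determine $A$, so they contain at least $m\ell$ symbols.

Without privacy or stragglers, Ramkumar et al.\ \cite{RRT23} and Li and Wootters \cite{LW25} study the tradeoff between storage and access for linear queries to a single data vector. Cell-probe algorithms for matrix-vector products over the Boolean semiring appear in \cite{LW17,CKL18}. Chakraborty et al.\ \cite{CKL18} also prove that, over $GF(2)$, little redundancy forces many reads. That result is the closest to our lower bound. It assumes that the matrix is stored uncoded, and it does not determine constants.

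Our constructions borrow several ideas. The cancellation in Example~\ref{ex:new} is that of coded caching \cite{MN14}, with each possible vector $\x$ acting as a user and the rows read acting as its cache. Grid indexing of this kind appears in \cite{YCTC17,YB17}. Placing functions of other data in spare coefficients is used in \cite{BR18,HLKB16} and is a form of piggybacking \cite{RSR17}. To shorten the matrices we adapt the Ruzsa--Szemer\'edi graphs of \cite{FLNRRS02,GKK12}. Such graphs were linked to caching in \cite{STD17}.

{\em Contributions:}
All results are for shares of minimum size and for time measured in reads. \emph{(i)} For sufficiently tall matrices, we construct a code whose mean waiting time is of order $1/\ell$, whereas that of Staircase codes does not depend on $\ell$. \emph{(ii)} We prove that, for fixed $n,k,z$ and $\ell\to\infty$, no code improves the leading constant. \emph{(iii)} Over a fixed field, we obtain an unbounded gain for growing matrices of any shape, with short replies and simple decoding.

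\section{System Model}\label{sec:model}

Let $\F$ be a finite field with $q$ elements, let $1\le z<k<n$, and put $\kappa\triangleq k-z$. The setting of \cite{BPR17} is $z=1$.

{\em Computations model:} The matrix $A\in\F^{m\times\ell}$ and the vector $\x\in\F^\ell$ are uniform and independent. The vector is public. Our constructions work for every $A$ and every $\x$.

{\em General scheme:} An $(n,k,z)$ scheme encodes $A$, using randomness and before $\x$ is known, into $n$ shares of
\[
s\triangleq m\ell/\kappa
\]
symbols of $\F$ each. Any $k$ shares determine $A$, and any $z$ shares are independent of $A$. This is the share size of Staircase codes and the least that these conditions allow. The encoding need not be linear.

{\em Workers model:} A worker receives $\x$ and no further messages. It reads its share one symbol at a time. The next position may depend on $\x$ and on the symbols it has already read. At any time it may send the Master any function of $\x$ and of what it has read.

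{\em Delay model:} Worker $i$ needs time $T_i$ for its whole share and advances evenly, so by time $t$ it has read $\min\{s,\lfloor st/T_i\rfloor\}$ symbols. Nothing else is charged. The $T_i$ are independent of the data, the keys and $\x$. As in \cite{BPR17}, they are iid exponential with rate $\kappa\lambda$, and $T_{(1)}\le\dots\le T_{(n)}$ are their order statistics. The waiting time $T$ is the time at which the Master outputs $A\x$. No errors are allowed.

For workers that multiply their shares by $\x$ row by row, this is the delay model of \cite{BPR17}. The waiting time of Staircase codes is \cite{BPR17,BPR20}
\[
T_{\mathrm{SC}}=\min_{k\le d\le n}\frac{\kappa}{d-z}\,T_{(d)} .
\]

{\em Encoding:} We encode over an extension $\K$ of $\F$ of some degree $e$, by viewing $e$ rows over $\F$ as one row over $\K$. This identification is $\F$-linear, so it commutes with multiplication by $\x$.

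\section{Main Results}\label{sec:main}

The first theorem gives a single code that adapts to the progress of all the workers.

\begin{theorem}\label{thm:code}
Fix $q,\ell,n,k,z$ and an integer $L\ge1$. There is an $m_0$ such that, whenever $m_0$ divides $m$, some linear $(n,k,z)$ scheme has the following property. Each worker reads its share in $L$ equal parts, whose positions and order depend only on $\x$. If $h_1\ge\dots\ge h_n$ are the numbers of parts read by the workers, in sorted order, then the Master can decode $A\x$ provided that
\begin{equation}\label{eq:region}
\ell\sum_{i>k}h_i\ \ge\ \kappa\,(L-h_k).
\end{equation}
\end{theorem}

Let $L$ be divisible by $\kappa+\ell(d-k)$ for all $d\in\{k,\dots,n\}$. By \eqref{eq:region}, it suffices that any $d$ workers each read a fraction
\[
\beta_d\triangleq\frac{\kappa}{\kappa+\ell(d-k)}
\]
of their shares. Hence $T\le\min_d\beta_dT_{(d)}\le T_{\mathrm{SC}}$ for every realization of the delays. We have $\E[T_{(d)}]=(H_n-H_{n-d})/(\kappa\lambda)$, where $H_n$ is the $n^{\text{th}}$ harmonic sum, and therefore
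\begin{equation}\label{eq:mean}
\E[T]\le\min_{k\le d\le n}\frac{H_n-H_{n-d}}{\lambda\,(\kappa+\ell(d-k))}.
\end{equation}
The upper bound of \cite[Theorem 1]{BPR17} is the case $z=\ell=1$ of this expression.

For the lower bound, define
\[
\tau\triangleq\frac{\kappa}{\ell\sum_{i>k}1/T_{(i)}},\qquad
\gamma\triangleq\frac{\sum_{z<i\le k}1/T_{(i)}}{\sum_{i>k}1/T_{(i)}}.
\]
Up to rounding, $\tau$ is the time in which the $n-k$ slowest workers together read $m$ symbols.

\begin{theorem}\label{thm:lower}
For all $q,m,\ell$ and all positive $T_1,\dots,T_n$, every $(n,k,z)$ scheme in the model of Section~\ref{sec:model} satisfies
\[
\E[T\mid T_1,\dots,T_n]\ \ge\ \bigl(1-(5\gamma+4)\,\ell^{-1/6}\bigr)\,\tau .
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
Fix $q,n,k,z,\lambda$. Let $T^\star(\ell)$ be the infimum of $\E[T]$ over all $m$ and all $(n,k,z)$ schemes for $m\times\ell$ matrices. Then
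\begin{equation}\label{eq:opt}
\lim_{\ell\to\infty}\ell\,T^\star(\ell)=\kappa\;\E\Biggl[\biggl(\sum_{i=k+1}^{n}\frac1{T_{(i)}}\biggr)^{-1}\Biggr].
\end{equation}
For $n=k+1$ the limit equals $H_n/\lambda$.
\end{corollary}

\noindent{\em Discussion:} Suppose that the positions read do not depend on $\x$ and suffice for every $\x$. Then the symbols read determine $A$. The shares of the $z$ fastest workers are independent of $A$, so the other workers must read $m\ell$ symbols. This is the argument of \cite{HLKB16}, and it gives
\begin{equation}\label{eq:cutset}
T\ge\frac{\kappa}{\sum_{i>z}1/T_{(i)}} .
\end{equation}
PRAC approaches this value \cite{PRAC}. The optimum $\tau$ differs from it in two ways. It has a factor $1/\ell$, and it discards the speeds of the $k$ fastest workers instead of the $z$ fastest. The reason for the latter is that $k$ shares contain no redundancy, so reading $O(m)$ of their symbols reveals little about a typical product $A\x$.

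In Theorem~\ref{thm:code} the workers forward what they read. With $d>k$ workers this is $\beta_ds\le m/(d-k)$ symbols each. However, $m_0$ is doubly exponential in $\ell$, and the decoding is heavy. The next theorem addresses both points and gives up the exact constant.

\begin{theorem}\label{thm:short}
Fix $q,n,k,z$ and let $e=\lceil\log_qn\rceil$. For every $\ell$ and every $m\ge4$ divisible by $e\kappa$, there is a linear $(n,k,z)$ scheme in which each worker reads a fraction at most
\[
\rho=O\!\left(\frac1\ell+\frac{(\log\log m)^5}{\log m}\right)
\]
of its share and sends one reply of at most $2m$ symbols. The Master decodes $A\x$ from any $k+1$ replies in $O(m)$ field operations. In particular, $T\le\rho\,T_{(k+1)}$.
\end{theorem}

\noindent{\em Asymptotics:} For fixed $q,n,k,z$, Theorem~\ref{thm:short} gives $\E[T]/\E[T_{\mathrm{SC}}]\to0$ whenever $m,\ell\to\infty$, even for square matrices. It reaches the optimal order $1/\ell$ once $\log m\ge\ell\log^5\ell$. The workers still do more arithmetic than a plain product requires. We do not know how small $m$ can be in \eqref{eq:opt}.

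\section{Proof of Theorem~\ref{thm:code}}\label{sec:code}

\subsection{Encoding}
Choose distinct $a_1,\dots,a_n$ in a finite extension $\K_0$ of $\F$, and let $V=(a_i^{j-1})$ be the $n\times n$ Vandermonde matrix. The code uses a finite extension $\K$ of $\K_0$ and $\K$-linear maps
\[
M_{g,h}:\K^{\kappa}\to\K^{(n-k)\times\ell},\qquad 1\le g<h\le L,
\]
which we choose in Section~\ref{sec:choice}.

Let $\Omega$ be the set of functions $\omega:\F^\ell\to\{1,\dots,L\}$, and put $m_0=e\kappa|\Omega|$ with $e=[\K:\F]$. We may assume $m=m_0$, since groups of $m_0$ rows can be encoded independently. Divide $A$ into blocks $D_\omega\in\K^{\kappa\times\ell}$, $\omega\in\Omega$, and define
\begin{equation}\label{eq:P}
P_\omega=\sum_{\y\in\F^\ell}\ \sum_{h>\omega(\y)}M_{\omega(\y),h}\bigl(D_{\omega[\y\to h]}\,\y\bigr).
\end{equation}
Draw independent uniform keys $R_\omega\in\K^{z\times\ell}$. For every $\omega$, worker $i$ stores row $i$ of
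\[
C_\omega=V\begin{bmatrix}R_\omega\\ D_\omega\\ P_\omega\end{bmatrix}.
\]
A share has $e\ell|\Omega|=s$ symbols of $\F$.

Any $z$ rows of $V$ are invertible on the first $z$ columns. So for every fixed $A$, any $z$ shares are uniformly distributed, which proves privacy. Similarly, any $k$ rows of $C_\omega$ determine $D_\omega$ once $P_\omega$ is known. The blocks appearing in \eqref{eq:P} have indices with a larger sum $\sum_{\y}\omega(\y)$. By downward induction on this sum, any $k$ shares determine $A$.

\subsection{Reading and decoding}
Given $\x$, part $g$ of a share consists of the rows with $\omega(\x)=g$. The parts are read in the order $g=1,\dots,L$. Let $W_g$ be the set of workers that have read part $g$, and let $G=h_k$. Then $|W_g|\ge k$ for $g\le G$, and
\begin{equation}\label{eq:count}
\sum_{g\le G}\bigl(|W_g|-k\bigr)=\sum_{i>k}h_i .
\end{equation}

Fix $g\le G$. Write the rows of $V$ indexed by $W_g$ as $[V'\;V'']$, where $V'$ has $k$ columns. These rows are linearly independent, and $V'$ has rank $k$. Let the rows of $Q$ be a basis of the left kernel of $V'$ over $\K_0$. Then $E_g\triangleq QV''$ has full row rank $|W_g|-k$. By applying $Q$, and also a left inverse of $V'$, to the rows it has received, the Master obtains
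\begin{equation}\label{eq:obs}
E_gP_\omega\quad\text{and}\quad D_\omega+B_gP_\omega
\end{equation}
for every $\omega$ with $\omega(\x)=g$. The matrices $E_g$ and $B_g$ have entries in $\K_0$ and depend only on $W_g$.

Partition $\Omega$ into \emph{lines}. A line consists of $L$ functions $\omega_1,\dots,\omega_L$ that agree outside $\x$, with $\omega_g(\x)=g$. Its \emph{weight} is $\sum_{\y\ne\x}\omega_1(\y)$. Write $u_h=D_{\omega_h}\x$. The Master treats the lines in order of decreasing weight, and on each line it solves for the unknowns
\begin{equation}\label{eq:unknowns}
D_{\omega_g}\ \ (g\le G),\qquad u_h\ \ (h>G).
\end{equation}
Over all lines, these determine $A\x$.

Let $g\le G$. A term of $P_{\omega_g}$ with $\y\ne\x$ involves the block with index $\omega_g[\y\to h]$. This index lies on a heavier line and has value $g$ at $\x$, so the block is already known. After removing these terms from \eqref{eq:obs}, the Master knows, for all $g\le G$,
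\begin{align}
&E_g\sum_{h>g}M_{g,h}(u_h),\label{eq:sys1}\\
&D_{\omega_g}+B_g\sum_{h>g}M_{g,h}(u_h).\label{eq:sys2}
\end{align}
With $u_h=D_{\omega_h}\x$ substituted for $h\le G$, this is a linear system in the unknowns \eqref{eq:unknowns}. Its matrix is the same for all lines. It remains to give that matrix full column rank.

\subsection{Choice of the maps}\label{sec:choice}
Fix $\x$ and a progress of the workers that satisfies \eqref{eq:region}. The entries of the matrix are polynomials over $\K_0$ in the coefficients of the maps $M_{g,h}$. We exhibit values in $\K_0$ for which it has full column rank.

Set $M_{g,h}=0$ for $h\le G$. Then \eqref{eq:sys1} is a linear function of $(u_h)_{h>G}$ alone. Its domain has dimension $\kappa(L-G)$. By \eqref{eq:count}, its codomain has dimension $\ell\sum_{i>k}h_i$. Every $E_g$ has full row rank, so the maps $M_{g,h}$ with $g\le G<h$ can realize any linear function between these two spaces. By \eqref{eq:region}, we can choose an injective one. Then \eqref{eq:sys1} determines the $u_h$ with $h>G$, and \eqref{eq:sys2} determines the $D_{\omega_g}$.

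Hence some maximal minor is a nonzero polynomial. There are finitely many choices of $\x$ and of the progress. The product of the corresponding minors is a nonzero polynomial over $\K_0$, so it is nonzero at some point over a large enough finite extension $\K$. That point defines the maps $M_{g,h}$ and completes the proof.

\section{Proof of Theorem~\ref{thm:lower}}

Entropy $\ent$ and mutual information $\mi$ are in base $q$. Put $\varepsilon\triangleq\ell^{-1/6}$.

\subsection{Reading from storage without redundancy}

\begin{claim}\label{claim:info}
Let $X\in\F^{m\ell}$ be the image of the uniform matrix $A$ under any bijection. For each $\x$, let $\Pi_\x$ be the sequence of symbols seen by a deterministic adaptive procedure that reads at most $N$ coordinates of $X$. Then
\[
q^{-\ell}\sum_{\x\in\F^\ell}\mi(A\x;\Pi_\x)\le5\varepsilon^2N+2\varepsilon m .
\]
\end{claim}

\begin{proof}
We first reveal the coordinates that are read often, a device familiar from succinct data structures \cite{PV10}. We then compare many vectors from a small subspace. They read nearly disjoint sets of new coordinates, while their products with $A$ have small joint entropy.

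Let $S_\x$ be the set of coordinates read for $\x$. It is a function of $A$. For any fixed list of vectors, the transcripts take given values exactly when the coordinates read take the observed values. The coordinates of $X$ are independent and uniform, so
\begin{equation}\label{eq:union}
\ent(\Pi_{\y_1},\dots,\Pi_{\y_r})=\E\,|S_{\y_1}\cup\dots\cup S_{\y_r}| .
\end{equation}

Let $J=\lceil\ell^{1/3}\rceil$ and $u=\lfloor\log_2J\rfloor+1$. Fix distinct nonzero vectors $c_1,\dots,c_J\in\{0,1\}^u\subseteq\F^u$. Any two of them are linearly independent. Draw $Y\in\F^{\ell\times u}$ and $\y_1,\dots,\y_{J^2}\in\F^\ell$ uniformly, independently of each other and of $A$. The vectors $\x_j=Yc_j$ are uniform and pairwise independent. Below, information quantities are computed for fixed values of these draws and then averaged over the draws.

Write $\Pi_j=\Pi_{\x_j}$ and $S_j=S_{\x_j}$. Let $W=(\Pi_{\y_1},\dots,\Pi_{\y_{J^2}})$ and $S=\bigcup_iS_{\y_i}$. Since $A\x_j$ is a function of $AY$,
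\begin{equation}\label{eq:split}
\mi(A\x_j;\Pi_j)\le\mi(A\x_j;W)+\mi(AY;\Pi_j\mid W).
\end{equation}

For any basis $b_1,\dots,b_\ell$ of $\F^\ell$, the products $Ab_i$ are independent. Thus $\sum_i\mi(Ab_i;W)\le\ent(W)\le J^2N$. Averaging over bases shows that the mean of $\mi(A\x;W)$ over nonzero $\x$ is at most $J^2N/\ell$. The zero vector contributes nothing, and $\x_j$ is independent of the $\y_i$. So the first term of \eqref{eq:split} is at most $J^2N/\ell$ on average.

For the second term, we use subadditivity, then $\ent(AY)\le um$, and then \eqref{eq:union}:
\begin{align*}
&\sum_j\mi(AY;\Pi_j\mid W)\\
&\quad\le\sum_j\ent(\Pi_j\mid W)-\ent(\Pi_1,\dots,\Pi_J\mid W,AY)\\
&\quad\le um+\sum_j\ent(\Pi_j\mid W)-\ent(\Pi_1,\dots,\Pi_J\mid W)\\
&\quad= um+\E\Bigl[\sum_j|S_j\setminus S|-\Bigl|\bigcup_j(S_j\setminus S)\Bigr|\Bigr]\\
&\quad\le um+\sum_{i<j}\E\,|(S_i\cap S_j)\setminus S| .
\end{align*}
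Fix $A$, and let $p_r$ be the fraction of vectors $\x$ for which coordinate $r$ lies in $S_\x$. Then $\sum_rp_r\le N$. For $i\neq j$, the average of $|(S_i\cap S_j)\setminus S|$ over the draws is
\[
\sum_rp_r^2(1-p_r)^{J^2}\le\frac1{J^2}\sum_rp_r\le\frac N{J^2}.
\]
Averaging \eqref{eq:split} over $j$ and over the draws now bounds the quantity in the claim by
\[
\frac{J^2N}{\ell}+\frac{N}{2J}+\frac{um}{J}.
\]
The claim follows from $\ell^{1/3}\le J\le2\ell^{1/3}$ and $u\le2\sqrt J$.
\end{proof}

\subsection{Lower bound on the waiting time}
Fix the delays and number the workers so that $T_1\le\dots\le T_n$. Call workers $1,\dots,z$ \emph{fast}, workers $z+1,\dots,k$ \emph{middle}, and the rest \emph{slow}. By time $t$, the slow workers have read at most $mt/\tau$ symbols in total, and the middle workers at most $\gamma mt/\tau$.

The Master makes no errors, so it cannot stop before the symbols read determine $A\x$. We may therefore take $T$ to be the first time at which they do.

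Condition on any possible value of the $z$ fast shares. By privacy, $A$ remains uniform. The middle shares form a vector $X$ of $\kappa s=m\ell$ symbols that now determines $A$. Since $A$ takes $q^{m\ell}$ values, $X$ and $A$ are in bijection. Let $t_0=\tau/\varepsilon$, and let $\Pi_\x$ list the symbols that the middle workers read by time $t_0$. We apply Claim~\ref{claim:info} with $N=\gamma m/\varepsilon$. Because $\ent(A\x)=m$ for $\x\ne0$ and $q^{-\ell}\le\varepsilon$, we get
\begin{equation}\label{eq:residual}
q^{-\ell}\sum_\x\ent(A\x\mid\Pi_\x)\ge m\bigl(1-(5\gamma+3)\varepsilon\bigr).
\end{equation}

We now describe $A\x$ to a decoder that knows $\x$, the delays, the fast shares and $\Pi_\x$. The description lists the symbols that the slow workers read up to time $\min\{T,t_0\}$, in order of time, with ties broken by worker index. If $T>t_0$, it ends with the $m$ symbols of $A\x$.

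The decoder can replay all $n$ workers up to time $\min\{T,t_0\}$, testing after each reading time whether $A\x$ is determined. It therefore knows where the description ends, and it recovers $A\x$. So for fixed $\x$ and $\Pi_\x$, the descriptions form a prefix-free code. Their mean length, for fixed $\x$, is thus at least $\ent(A\x\mid\Pi_\x)$.

If $T\le t_0$, the length is at most $mT/\tau$. Otherwise it is at most
\[
mt_0/\tau+m=(1+\varepsilon)\,mt_0/\tau\le(1+\varepsilon)\,mT/\tau .
\]
Combining this with \eqref{eq:residual} and averaging over the fast shares gives
\[
\frac{\E[T\mid T_1,\dots,T_n]}{\tau}\ge\frac{1-(5\gamma+3)\varepsilon}{1+\varepsilon}\ge1-(5\gamma+4)\varepsilon ,
\]
which proves Theorem~\ref{thm:lower}.

\subsection{Proof of Corollary~\ref{cor:opt}}
The random variables $\ell\tau$ and $\gamma$ do not depend on $\ell$ or $m$. Moreover, $\gamma$ is finite almost surely and $\ell\tau\le\kappa T_{(n)}$. Theorem~\ref{thm:lower} gives
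\[
\ell\,T^\star(\ell)\ge\E\bigl[\max\{0,1-(5\gamma+4)\varepsilon\}\,\ell\tau\bigr],
\]
and the right side tends to $\E[\ell\tau]$ by dominated convergence.

For the other direction, use Theorem~\ref{thm:code} at time
\[
t=\Bigl(1+\frac{\ell(n-k)}{\kappa L}\Bigr)\tau .
\]
Here $h_i=\min\{L,\lfloor Lt/T_{(i)}\rfloor\}$. If $h_k=L$, then \eqref{eq:region} holds. Otherwise $h_i\ge Lt/T_{(i)}-1$ for all $i>k$, so
\[
\ell\sum_{i>k}h_i\ge\kappa Lt/\tau-\ell(n-k)=\kappa L ,
\]
and \eqref{eq:region} holds again. Thus $T\le t$. Letting $L\to\infty$ gives $T^\star(\ell)\le\E[\tau]$ for every $\ell$, which proves \eqref{eq:opt}. For $n=k+1$, the limit is $\kappa\E[T_{(n)}]=H_n/\lambda$.

\section{Proof of Theorem~\ref{thm:short}}

The code of Section~\ref{sec:code} gives each vector its own coordinate of the row index. Here we use nearly orthogonal directions in a space of much smaller dimension, and we encode narrow strips of columns separately.

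Let $b\ge1$ satisfy $w\triangleq\kappa2^b\le\ell$. Divide the columns into strips of widths between $w$ and $2w$. Until we combine the strips, we work in one strip of width $w'$. There $\x\in\F^{w'}$ denotes the corresponding part of the Master's vector, and $\y$ ranges over $\F^{w'}$.

\subsection{The row indices}
Let $\nu=\lceil64b^4\ln(bq^{2w})\rceil$. By Hoeffding's inequality, the inner product of two independent uniform vectors in $\{\pm1\}^\nu$ exceeds $\nu/(4b^2)$ in absolute value with probability at most $2\exp(-\nu/(32b^4))$. A union bound therefore gives vectors $v_{\y,j}\in\{\pm1\}^\nu$, for $\y\in\F^{w'}$ and $1\le j\le b$, whose pairwise inner products are at most $\nu/(4b^2)$ in absolute value.

Let $\Gamma=\mathbb Z_{2\nu}^{\nu}\times\mathbb Z_{2\nu}^{b}$. For $\omega=(\xi,\zeta)\in\Gamma$ and $U\subseteq\{1,\dots,b\}$, define
\begin{align*}
\phi_{\x,j}(\omega)&=\langle\xi,v_{\x,j}\rangle+\zeta_j\ \in\mathbb Z_{2\nu},\\
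\delta_{\y,U}&=\Bigl(\sum_{j\in U}v_{\y,j},\,0\Bigr)\ \in\Gamma .
\end{align*}
Let $Z_\x$ be the set of $\omega$ for which every $\phi_{\x,j}(\omega)$ is within cyclic distance $\nu/(2b)$ of $\{0,\dots,\nu-1\}$.

\begin{claim}\label{claim:cover}
We have $|Z_\x|\le3\cdot2^{-b}|\Gamma|$. For every $\omega\in\Gamma$ there is a set $U$ such that $\omega^*\triangleq\omega+\delta_{\x,U}$ lies in $Z_\x$, and $\omega^*-\delta_{\y,U}$ lies in $Z_\x$ for all $\y\ne\x$.
\end{claim}

\begin{proof}
For uniform $\omega$, the $b$ values $\phi_{\x,j}(\omega)$ are independent and uniform because of $\zeta$. At most $\nu(1+1/b)$ residues are allowed for each. So $|Z_\x|/|\Gamma|\le2^{-b}(1+1/b)^b\le3\cdot2^{-b}$.

Take $U=\{j:\phi_{\x,j}(\omega)\notin\{0,\dots,\nu-1\}\}$. Adding $\delta_{\x,U}$ changes $\phi_{\x,j}$ by $\nu$ if $j\in U$ and by $0$ otherwise, up to an error of at most $\nu/(4b)$. Hence each $\phi_{\x,j}(\omega^*)$ is within $\nu/(4b)$ of $\{0,\dots,\nu-1\}$. Subtracting $\delta_{\y,U}$ with $\y\ne\x$ moves it by at most another $\nu/(4b)$.
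\end{proof}

\subsection{Encoding and decoding}
Let $\K$ have degree $e$ over $\F$, so that it contains distinct points $a_1,\dots,a_n$. Consider a group of $m_1\triangleq e\kappa2^b|\Gamma|$ rows. Divide its part of the strip into blocks $D_{g,\omega}\in\K^{\kappa\times w'}$, where $1\le g\le2^b$ and $\omega\in\Gamma$. Label $w$ of the columns by the pairs $(U,r)$ with $U\subseteq\{1,\dots,b\}$ and $1\le r\le\kappa$. Define row vectors $P_{g,\omega}\in\K^{w'}$ that vanish for $g=1$ and in unlabelled columns, and otherwise satisfy
\begin{equation}\label{eq:P2}
P_{g+1,\omega}[U,r]=\sum_{\y}\bigl(D_{g,\,\omega-\delta_{\y,U}}\,\y\bigr)_r .
\end{equation}
Let $f_{g,\omega}(\theta)$ be the polynomial of degree at most $k$ whose coefficients, from lowest to highest, are $z$ fresh uniform rows in $\K^{w'}$, the $\kappa$ rows of $D_{g,\omega}$, and $P_{g,\omega}$. Worker $i$ stores all the rows $f_{g,\omega}(a_i)$, so the shares have the required size. Privacy follows as in Section~\ref{sec:code}. Any $k$ shares recover the blocks in order of increasing $g$.

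Given $\x$, a worker reads the rows $(g,\omega)$ with $\omega\in Z_\x$ or $g=2^b$. By Claim~\ref{claim:cover}, these are a fraction at most $4\cdot2^{-b}$ of the rows. For $g<2^b$ and $\omega\in\Gamma$, take $U$ and $\omega^*$ from the claim and define the scalar polynomials
\begin{align*}
p_0(\theta)&=-\sum_{\y\ne\x}f_{g,\,\omega^*-\delta_{\y,U}}(\theta)\,\y,\\
p_r(\theta)&=f_{g+1,\,\omega^*}(\theta)[U,r],\qquad 1\le r\le\kappa .
\end{align*}
For $g=2^b$, set $p_0(\theta)=f_{g,\omega}(\theta)\,\x$ and $p_1=\dots=p_\kappa=0$. In both cases, worker $i$ can compute $p_0(a_i),\dots,p_\kappa(a_i)$ from the rows it has read. Also in both cases,
\begin{equation}\label{eq:decode}
(D_{g,\omega}\,\x)_r=[\theta^k]\,p_r+[\theta^{z+r-1}]\,p_0 ,
\end{equation}
where $[\theta^j]$ extracts a coefficient. For $g=2^b$ this is immediate. For $g<2^b$ it follows from \eqref{eq:P2} at $\omega^*$, since $\omega^*-\delta_{\x,U}=\omega$.

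Equation \eqref{eq:decode} is linear and has the same form in every strip. For each $(g,\omega)$, a worker therefore adds its $\kappa+1$ values over all strips and sends only the sums. From $k+1$ replies, the Master interpolates the summed polynomials and applies \eqref{eq:decode}. This yields $e\kappa$ entries of the full product in $O(1)$ operations.

We encode $\lfloor m/m_1\rfloor$ groups of rows in this way. The remaining rows are encoded with $P=0$, read in full, and handled like the rows with $g=2^b$. A reply then has $(1+1/\kappa)m\le2m$ symbols of $\F$.

\subsection{Choice of $b$}
For fixed $q,n,k,z$ we have $\nu=O(b^42^b)$, and so $2^b\le\log_2m_1=O(b^52^b)$. Take the largest $b$ with $\kappa2^b\le\ell$ and $m_1\le\sqrt m$. Then $b=O(\log\log m)$. One of the two conditions fails at $b+1$, which gives
\[
2^{-b}=O\!\left(\frac1\ell+\frac{(\log\log m)^5}{\log m}\right).
\]
The fraction read is at most $4\cdot2^{-b}+m^{-1/2}$, as required. If no $b\ge1$ meets the two conditions, then $\ell$ or $m$ is bounded by a constant. In that case we encode all rows with $P=0$, and $\rho=1$ satisfies the stated bound.

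\section{Numerical Comparison}

We return to the $(3,2,1)$ system of the examples, with $\lambda=1$. Example~\ref{ex:new} has $T=\min\{T_{(2)},T_{(3)}/(\ell+1)\}$. The gap $\Delta=T_{(3)}-T_{(2)}$ is exponential with rate $1$ and independent of $T_{(2)}$, which is a sum of independent exponentials with rates $3$ and $2$. Since $(\ell+1)T=T_{(2)}+\min\{\Delta,\ell T_{(2)}\}$,
\[
\E[T]=\frac1{\ell+1}\left(\frac{11}6-\frac{6}{(\ell+2)(\ell+3)}\right).
\]
This equals $0.511$, $0.163$ and $0.018$ for $\ell=2$, $10$ and $100$, to three decimals. For every $\ell$, the mean waiting time is $5/6$ with Shamir's scheme and $2/3$ with Staircase codes. The example needs $(\ell+1)^{5^\ell}$ rows, so these values describe the limit of the model and are not predictions for practical systems. By Corollary~\ref{cor:opt}, the leading term $11/(6\ell)$ cannot be improved by any $(3,2,1)$ scheme.

\end{document}
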